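# Separation Without Continuity: Recursive Algorithms with Ergodic Observations and Gains of Order 1/n

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Recursive stochastic algorithms driven by an arbitrary stationary ergodic sequence are studied. Both the correction and the dynamics that produce the observations may depend on the estimates in a merely measurable way. The correction need only have an integrable bound on bounded sets of estimates. In this generality the differential equation obtained by freezing the estimate can be wrong, even in Filippov's sense.

A differential inclusion that replaces it is constructed. For nonincreasing, nonsummable gains that are $O(1/n)$, all limiting motions of the algorithm solve the inclusion, with probability one. Conversely, if the observation dynamics forget their initial state, every bounded solution is followed by the algorithm under suitable errors that tend to zero. This gives a necessary and sufficient deterministic condition for convergence of all bounded runs in the presence of such errors.

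For algorithms without internal dynamics it is determined exactly when the inclusion reduces to the usual equation. A boundedness criterion is proved for corrections of linear growth and applied to Q-learning. Finally, the restriction $O(1/n)$ on nonincreasing gains is shown to be necessary.

## TABLE OF CONTENTS.

1. Algorithms
2. Earlier Convergence Criteria
3. A Separation Theorem
4. The Noise Condition
5. The Boundedness Condition
6. The Gain Sequence
7. Summary and Discussion
8. References

Appendices A–D: Proofs

## 1. ALGORITHMS.

Ljung (1974) split the convergence problem for a recursive algorithm in two. First the estimate is frozen and the correction is averaged. Then the ordinary differential equation (ODE) defined by this average is tested for stability. With gain $1/n$ the first step needs only the ergodic theorem, so the observations may be arbitrarily dependent. The price is Lipschitz continuity of the correction. Moreover, the theorem was proved only for observations that depend on at most the latest estimate.

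This report asks what the separation becomes when continuity is dropped altogether and older estimates may influence the observations. The frozen ODE is then incorrect in general. Chapter 2 reviews what is known, and Chapter 3 gives the replacement and its converse. Chapter 4 determines when the frozen ODE survives. Chapters 5 and 6 treat boundedness and slower gains. The longer proofs are in the appendices.

### 1.1. The General Algorithm.

Let $\{e_n,\ n\in\mathbb Z\}$ be a stationary ergodic sequence in a standard Borel space, and let $\mathcal F_n=\sigma(e_j,\ j\le n)$. For $n>n_0\ge0$ consider

$$
\begin{aligned}
u_n&=x_{n-1}+\delta_n,\\
\varphi_n&=G(\varphi_{n-1},u_n,e_n),\\
x_n&=x_{n-1}+\gamma_n\,[\,Q(\varphi_{n-1},u_n,e_n)+r_n\,].
\end{aligned}\tag{1.1}
$$

Here $x_n\in\mathbb R^d$ is the estimate and $u_n$ is the value actually applied. The state $\varphi_n$ lies in a standard Borel space and may contain the whole history. The maps $G$ and $Q$ are Borel, and the initial values are $\mathcal F_{n_0}$-measurable. Write $Q_n=Q(\varphi_{n-1},u_n,e_n)$.

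The *errors* $\delta_n,r_n$ are $\mathcal F_{n-1}$-measurable and tend to zero with probability one (w.p.1). They can represent rounding, delays or a vanishing bias. Any process of this form is called a *run*. It is *error-free* if $\delta_n=r_n=0$.

Two conditions are used throughout.

**(A)** For every $R$ there is a function $L_R$ with $EL_R(e_0)<\infty$ such that $|Q(\varphi,u,e)|\le L_R(e)$ for all $\varphi$, $e$ and $|u|\le R$.

**(G)** The gains are deterministic, positive and nonincreasing, with $\sum\gamma_n=\infty$ and $a=\sup n\gamma_n<\infty$.

Since $e_n$ can be replaced by $(e_n,e_{n-1},\dots)$, the bound in (A) may depend on the whole past of the driving sequence.

### 1.2. Examples.

**Example 1.1 - Self-learning classification.** In Example 1.6 of Ljung (1974), a scalar signal updates the nearer of two class means. The correction jumps when the midpoint of the means passes the signal, so it is not Lipschitz continuous. □

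**Example 1.2 - Q-learning.** A finite Markov decision process has bounded rewards, discount factor $\beta\in(0,1)$ and features $\psi(s,b)\in\mathbb R^d$. In state $s_{n-1}$ the action $b_n$ is drawn uniformly with probability $\varepsilon$. Otherwise it maximizes $u_n\cdot\psi(s_{n-1},b)$, with a fixed rule for ties. The correction is

$$
Q_n=\big[\text{reward}_n+\beta\max_b u_n\cdot\psi(s_n,b)-u_n\cdot\psi(s_{n-1},b_n)\big]\,\psi(s_{n-1},b_n).
$$

This is (1.1) with $\varphi_n=s_n$ and independent $e_n$. Both the correction and the transition law are discontinuous in the estimate. □

**Example 1.3 - Failure of the frozen ODE.** Let $e_n=\pm1$, with $Ee_0=0$ and $Ee_0e_1=c$. Take $\gamma_n=1/n$ and, for an estimate $(x,y)\in\mathbb R^2$,

$$
Q(x,y,e)=(\,e-\operatorname{sgn}x-x,\ \ e\operatorname{sgn}x-y\,).
$$

The frozen mean is $(-\operatorname{sgn}x-x,\,-y)$, and all its Filippov solutions tend to the origin. But the error-free run from $x_1=1$ satisfies

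$$
nx_n=(n-1)x_{n-1}+e_n-\operatorname{sgn}x_{n-1}=e_n .
$$

Hence $ny_n=(n-1)y_{n-1}+e_ne_{n-1}$ for $n\ge3$, and $y_n\to c$ w.p.1. The sign of a vanishing coordinate remembers the last observation. □

## 2. EARLIER CONVERGENCE CRITERIA.

### 2.1. Conditions That Give an ODE.

Ljung (1977) extended the separation to observations generated by stable dynamics that depend smoothly on the estimate. Kushner (1981) allowed discontinuous corrections by placing the regularity on conditional expectations; see also Kushner and Yin (2003). Chau et al. (2019) use a conditional Lipschitz property together with a mixing condition. Fort et al. (2016) treat Markov observations under a bound on the mean local oscillation of the correction. Borkar (2026) considers non-Markov observations with a Lipschitz correction. All of these conditions are sufficient ones.

### 2.2. Conditions That Give an Inclusion.

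Benaïm, Hofbauer and Sorin (2005) developed the limit theory for set-valued mean fields. With martingale noise it applies to the convex regularization of the mean; see also Borkar and Shah (2023). Yaji and Bhatnagar (2018) instead average a set-valued correction over the stationary laws of a Markov chain with continuous kernel. In Example 1.3 the first recipe gives too small a set, and we shall see that the second can give too large a set.

The closest stochastic predecessor of Chapter 3 is Borkar (2006). For Lipschitz corrections and continuous controlled Markov kernels he obtains an inclusion from ergodic occupation measures.

Three further ideas are borrowed. Averaging over all controls of a fast system comes from singular perturbation theory (Gaitsgory 1992). The link between inclusions and vanishing measurement errors goes back to Hermes; see Hájek (1979). The steering rule in Appendix B is that of Blackwell (1956).

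### 2.3. Boundedness Conditions.

Borkar and Meyn (2000) deduced boundedness from an ODE at infinity. There are extensions to set-valued means with martingale noise (Ramaswamy and Bhatnagar 2017) and to Lipschitz corrections with Markov noise (Borkar et al. 2021; Liu, Chen and Zhang 2024). Meyn (2024) proved boundedness of Q-learning for small $\varepsilon$ and a smoothed version of the policy in Example 1.2.

## 3. A SEPARATION THEOREM.

### 3.1. A Heuristic Picture.

When the gain is small, the estimate stays in a small ball for many steps. If $Q$ is continuous, its position in that ball is immaterial. Otherwise the position matters, and it is correlated with past observations. It cannot, however, anticipate new ones. The estimate therefore acts as a nonanticipating control confined to the ball. The possible velocities should be the long-run averages that such controls can produce.

### 3.2. The Inclusion.

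Let $U$ be an open ball. A *trial* of length $K$ in $U$ consists of an $\mathcal F_0$-measurable state $\varphi_0$ and $\mathcal F_{k-1}$-measurable values $u_k\in U$, $k=1,\dots,K$. It generates corrections $Q_1,\dots,Q_K$ through $G$ and $Q$. Let $\bar Q$ be their average, and put

$$
V_K(U,p)=K\sup_{\text{trials}}E\,p\cdot\bar Q,\qquad p\in\mathbb R^d .
$$

By stationarity $V_{K+J}\le V_K+V_J$. We can therefore define

$$
h(U,p)=\lim_K\frac{V_K(U,p)}K=\inf_K\frac{V_K(U,p)}K,\qquad H(x,p)=\inf_{U\ni x}h(U,p),\tag{3.1}
$$

$$
F(x)=\{v:\ p\cdot v\le H(x,p)\ \text{ for all }p\}.\tag{3.2}
$$

The function $h$ is sublinear in $p$ and decreases as $U$ shrinks. Thus $H(x,\cdot)$ is the support function of the nonempty compact convex set $F(x)$. If $|x|<R$, all elements of $F(x)$ have norm at most $EL_R(e_0)$. Since $H(\cdot,p)$ is upper semicontinuous, $F$ has closed graph.

The equation associated with (1.1) is

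$$
\dot z\in F(z).\tag{3.3}
$$

A continuous path $z$ solves (3.3) if and only if

$$
p\cdot(z(t)-z(s))\le h(U,p)\,(t-s)\quad\text{whenever }s<t,\ z([s,t])\subset U,\tag{3.4}
$$

for all rational $p$ and all balls with rational centre and radius. One direction follows by integration. For the other, (3.4) makes $z$ locally Lipschitz, and we differentiate. In particular, locally uniform limits of solutions are solutions.

### 3.3. Separation and Its Converse.

Let $\tau_n=\gamma_1+\dots+\gamma_n$, and let $X$ be the piecewise linear path with $X(\tau_n)=x_n$.

**Theorem 3.1.** Assume (A) and (G). Every run has the following property w.p.1. If $t_j\to\infty$ and $X(t_j)\to y$, then a subsequence of $X(t_j+\cdot)$ converges to a maximal forward solution of (3.3) starting at $y$, locally uniformly on its interval of existence.

The proof is in Appendix A. □

**Corollary 1.** Assume (A) and (G). Let $x^*$ be an asymptotically stable stationary point of (3.3), and let $D$ be a compact set from which all maximal solutions tend to $x^*$. Then w.p.1, if $x_n\in D$ infinitely often, $x_n\to x^*$.

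*Proof.* First, a solution $z$ on $(-\infty,0]$ that stays in a compact part of the domain of attraction equals $x^*$. Indeed, a subsequence of $z(-k+\cdot)$ converges to a solution that tends to $x^*$. So $z$ comes arbitrarily close to $x^*$ at arbitrarily early times, and stability gives the claim.

By Theorem 3.1, $x^*$ is a cluster point of the run. Suppose it is not the limit. Then for some small $\eta>0$ there are times $s_j<t_j$, $s_j\to\infty$, with $X(s_j)\to x^*$, $|X(t_j)-x^*|=\eta$, and $|X-x^*|\le\eta$ on $[s_j,t_j]$.

If $t_j-s_j$ is bounded along a subsequence, Theorem 3.1 gives a solution that leaves $x^*$. Otherwise it gives, by a diagonal argument, a solution on $(-\infty,0]$ that stays in the closed $\eta$-ball and ends on its boundary. Both are impossible. □

The converse needs the initial state to be forgotten.

**(C)** For every ball $U$, $\ \sup E\,K^{-1}\sum_{k\le K}|Q_k-Q_k'|\to0$ as $K\to\infty$. The supremum is over pairs of trials in $U$ with the same $u_k$ and possibly different initial states.

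This condition is void when there is no state $\varphi$. Call $z:[0,\infty)\to\mathbb R^d$ a *pseudo-solution* if it consists of solution arcs of (3.3), each of duration at least one, separated by jumps that tend to zero. A solution on $[0,\infty)$ is a special case.

**Theorem 3.2.** Assume (A), (G) and (C). For every bounded pseudo-solution $z$ and all initial values there are errors $\delta_n,r_n\to0$ such that

$$
x_n-z(\tau_n)\to0\quad\text{w.p.1.}
$$

The proof is in Appendix B. □

**Corollary 2.** Assume (A), (G) and (C). The following are equivalent.

a) Every run converges to $x^*$ w.p.1 on the event that it is bounded.

b) Every bounded solution of (3.3) on the whole real line is identically $x^*$.

*Proof.* By Theorem 3.1 and a diagonal argument, every cluster point of a bounded run lies on a bounded solution on $\mathbb R$. So b) implies a).

Now let $z\not\equiv x^*$ be a bounded solution on $\mathbb R$. We construct a bounded pseudo-solution that does not tend to $x^*$.

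- If $z(t)\not\to x^*$ as $t\to\infty$, take $z$ itself.
- If $z(s_j)\to y\ne x^*$ for some $s_j\downarrow-\infty$, arrange that $s_j-s_{j+1}\ge1$ and join the arcs $z|_{[s_{j+1},s_j]}$, $j=1,2,\dots$
- If $z$ tends to $x^*$ in both directions, join the arcs $z|_{[-j,j]}$.

Theorem 3.2 then gives a bounded run that violates a). □

### 3.4. An Example of the Inclusion.

**Example 3.1 - Finite state dynamics.** Let the $e_n$ be independent and let $\varphi$ take finitely many values $i$. Write $P_u(i,\cdot)$ for the transition law and $g_u(i)=EQ(i,u,e_1)$. Put

$$
C_i(x)=\bigcap_{U\ni x}\overline{\operatorname{conv}}\,\{(P_u(i,\cdot),g_u(i)):u\in U\}.
$$

Then $F(x)$ is the set of sums $\sum_i\nu_ig_i$, where $(P_i,g_i)\in C_i(x)$ and $\nu$ is an invariant law of the matrix $P$ with rows $P_i$.

To check this, note that the set is compact and convex, since the constraints are convex in $(\nu_i,\nu_iP_i,\nu_ig_i)$. The averaged occupation law of a trial satisfies the balance equation up to $O(1/K)$. By compactness, $H$ is at most the support function of the set. Conversely, the optimal $k$-step values $v_k(i)$ satisfy $v_{k+1}(i)\ge p\cdot g_i+P_iv_k$. Multiplying by $\nu_i$ and summing gives $V_K\ge K\,p\cdot\sum\nu_ig_i$.

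Thus different sides of a discontinuity may be selected in different states. □

## 4. THE NOISE CONDITION.

In this chapter there is no state, so $Q=Q(u,e)$. Let $\mu$ be the law of $e_1$ and $\pi$ its conditional law given $\mathcal F_0$. Introduce the frozen mean and the *predicted correction*,

$$
f(u)=\int Q(u,e)\,\mu(de),\qquad \hat Q(u)=\int Q(u,e)\,\pi(de).
$$

### 4.1. When the Frozen ODE Is Correct.

**Theorem 4.1.** Assume (A). Then

$$
H(x,p)=E\,\limsup_{u\to x}\,p\cdot\hat Q(u),\tag{4.1}
$$

where $u=x$ is allowed in the upper limit. In particular, $F(x)=\{f(x)\}$ if and only if $\hat Q$ is continuous at $x$ w.p.1.

*Proof.* The steps of a trial can be optimized separately, so $V_K=KV_1$. For $\mathcal F_0$-measurable $u$ we have $E[Q(u,e_1)|\mathcal F_0]=\hat Q(u)$.

The supremum of a Borel function over one variable is universally measurable, and it is attained to any accuracy by a universally measurable selection (Bertsekas and Shreve 1978, Section 7.7). Hence $V_1=E\sup_{u\in U}p\cdot\hat Q(u)$, and dominated convergence gives (4.1).

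The integrand in (4.1) is at least $p\cdot\hat Q(x)$, whose mean is $p\cdot f(x)$. Equality for the coordinate vectors and their negatives is equivalent to continuity at $x$ w.p.1. □

The correct order of operations is therefore to predict, then regularize, then average.

**Example 4.1.** In Example 1.3 let $e_n$ be a symmetric Markov chain, so that $E[e_1|\mathcal F_0]=ce_0$. Formula (4.1) gives

$$
H((0,y),p)=-p_2y+\max(|p_1|,|cp_2|).
$$

The stationary points of (3.3) are $(0,y)$ with $|y|\le|c|$. The error-free run converges to an endpoint of this segment. Regularizing after averaging would give $y=0$, and regularizing $Q$ itself before averaging would give $|y|\le1$. □

*Remark.* If $Q(\cdot,e)$ is continuous at $x$ for $\mu$-almost every $e$, then $F(x)=\{f(x)\}$ by dominated convergence. This justifies the ODE in Example 1.1 for every integrable ergodic signal without atoms.

No weaker condition works for all ergodic sequences with marginal $\mu$. Indeed, take $e_n=\chi(\theta+n\alpha)$, with $\theta$ uniform on the circle, $\alpha$ irrational and $\chi(\theta)$ of law $\mu$. Then $e_1$ is a limit in probability of past values, so $\hat Q=Q(\cdot,e_1)$.

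### 4.2. Classification of the Driving Sequences.

Call $Q$ *mean-continuous* if $u\mapsto Q(u,\cdot)$ is continuous in $L^1(\mu)$. The counterexamples in the next theorem involve no errors. They are scalar algorithms

$$
x_n=x_{n-1}+\frac1n\,[\,q(x_{n-1},e_n)-x_{n-1}\,],\qquad \int q(x,e)\,\mu(de)=0\ \text{ for all }x,\tag{4.2}
$$

whose frozen ODE is $\dot x=-x$.

**Theorem 4.2.** Let $\eta>0$.

a) If $\pi\ll\mu$ w.p.1, then $F=\{f\}$ for every mean-continuous $Q$ satisfying (A). Otherwise there are a bounded mean-continuous $q$, a value $x_1$ and a point $\bar x\neq0$ such that (4.2) converges to $\bar x$ with probability at least $1-\eta$.

b) If the $e_n$ are independent, then $F=\{f\}$ for every $Q$ satisfying (A) whose mean is continuous. Otherwise there is a counterexample as in a), except that $q$ need not be mean-continuous.

In both counterexamples $q(\cdot,e)$ is infinitely differentiable away from the single point $\bar x$.

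The proof is in Appendix C. □

A nondegenerate scalar Gaussian sequence has $\pi\ll\mu$ exactly when its one-step prediction error is nonzero. A regression vector $e_n=(y_n,y_{n-1})$ with atomless $y_n$ never has this property. For such data, which are standard in identification, mean-continuity is insufficient even if the $y_n$ are independent.

### 4.3. Keeping the Two Phases Apart.

Ljung (1974, Section 3.1) motivated his theorem by a scheme that holds the estimate fixed during long estimation phases. Without continuity this scheme behaves differently from the ordinary recursion.

**Theorem 4.3.** Assume (A) and (G), and that for each $R$

$$
E\sup_{|u|\le R}\Big|\frac1K\sum_{k=1}^KQ(u,e_k)-f(u)\Big|\to0\quad\text{as }K\to\infty.\tag{4.3}
$$

Consider a run for which $\{n:u_{n+1}\ne u_n\}$ has density zero w.p.1. Then Theorem 3.1 holds for this run with $F(x)$ replaced by $\bigcap_{U\ni x}\overline{\operatorname{conv}}f(U)$.

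The proof is in Appendix D. □

Uniform laws such as (4.3) hold for all ergodic sequences when the class of functions is bounded, separable and universally Glivenko–Cantelli (van Handel 2013). Vapnik–Chervonenkis classes were treated earlier by Adams and Nobel (2010). Example 1.3 satisfies (4.3), so the holding of the applied value cannot be omitted.

## 5. THE BOUNDEDNESS CONDITION.

Suppose now that

$$
|Q(\varphi,u,e)|\le L(e)(1+|u|),\qquad EL(e_0)<\infty.\tag{5.1}
$$

Let $U$ be a ball of radius $\rho$. A *scaled trial* in $U$ has an additional $\mathcal F_0$-measurable scale $\lambda\ge1/\rho$. Its applied values satisfy $u_k/\lambda\in U$, and its corrections are counted as $Q_k/\lambda$. Using scaled trials in (3.1) and (3.2) defines $h_\infty$, $H_\infty$ and $F_\infty(y)$ for $|y|=1$. Put $F_\infty(cy)=cF_\infty(y)$ for $c\ge0$.

**Theorem 5.1.** Assume (5.1) and (G). Suppose that zero is the only solution of $\dot y\in F_\infty(y)$ that is bounded on $(-\infty,0]$. Then every run is bounded w.p.1.

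The proof is in Appendix D. □

The hypothesis holds if $H_\infty(y,y)\le-c<0$ on the unit sphere, since $|y|$ then decreases exponentially along solutions.

**Example 5.1.** In Example 1.2, suppose that the features span $\mathbb R^d$ and that the state chain is irreducible under uniformly random actions. If (G) holds and

$$
0<\varepsilon\le1-\beta^2,
$$

then the estimates are bounded w.p.1.

The following estimate is a variant of the one used by Meyn (2024). Fix $|y|=1$. Put $q(s,b)=y\cdot\psi(s,b)$ and $M(s)=\max_bq(s,b)$, and let $w(s)$ be the average of $q(s,b)^2$ over the actions. Consider a scaled trial in the ball of radius $\rho$ about $y$. With $q_k=q(s_{k-1},b_k)$,

$$
y\cdot Q_k/\lambda=(\beta M(s_k)-q_k)q_k+O(\rho)\le\tfrac12\big(\beta^2M(s_k)^2-q_k^2\big)+O(\rho),
$$

$$
E[q_k^2|\mathcal F_{k-1}]=(1-\varepsilon)M(s_{k-1})^2+\varepsilon w(s_{k-1})+O(\rho).
$$

Take expectations and sum over $k\le K$. Since $\beta^2\le1-\varepsilon$, the terms in $M^2$ add up to at most a constant.

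Because the features span, $\sum_sw(s)$ is bounded away from zero, uniformly in $y$. By exploration and irreducibility, each state is visited within a fixed number of steps with probability bounded away from zero, whatever values are applied. The expected sum is therefore at most $O(1)-cK+O(\rho K)$ with $c>0$. Hence $H_\infty(y,y)\le-c$. □

## 6. THE GAIN SEQUENCE.

Ljung (1974) traded slower gains against higher moments of the noise. For general ergodic noise there is no such trade-off. The reason is the divergence of moving ergodic averages, studied by Bellow, Jones and Rosenblatt (1990).

**Theorem 6.1.** Let $0<\gamma_n\le1$ be nonincreasing, with $\sup n\gamma_n=\infty$. There is a stationary ergodic sequence with values in $\{0,1\}$ for which

$$
x_n=x_{n-1}+\gamma_n(e_n-x_{n-1}),\qquad x_0=0,
$$

w.p.1 does not converge to $Ee_0$.

*Proof.* For $j\ge1$ choose $n_j\to\infty$ with $l_j=\lceil1/\gamma_{n_j}\rceil\le2^{-j-4}n_j$. Let $P_j$ be the power of two in $(n_j/8,n_j/4]$. Take $\theta$ uniform on the 2-adic integers. Put $e_n=1$ if $(\theta+n)\bmod P_j<l_j$ for some $j$, and $e_n=0$ otherwise.

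The sequence is stationary and ergodic, and $Ee_0\le\sum l_j/P_j\le1/2$. Each interval $(n_j/2,n_j]$ contains $l_j$ consecutive ones, over which the gains sum to at least one. Hence $\limsup x_n\ge1-\exp(-1)>1/2$. □

Slower gains, such as $n^{-\alpha}$ with $0<\alpha<1$, still give consistent averaged estimates.

**Theorem 6.2.** Assume (A). Let $\gamma_n>0$ decrease to zero, with $\sup(1/\gamma_{n+1}-1/\gamma_n)<\infty$. Let $x^*$ be globally asymptotically stable for (3.3). Then w.p.1 on the event that a run is bounded,

$$
\frac1N\sum_{n_0<n\le N}|x_n-x^*|\to0 .
$$

The proof is in Appendix D. □

## 7. SUMMARY AND DISCUSSION.

Under (A) and (G), the separation into a stochastic and a deterministic problem needs neither continuity nor mixing. The stochastic problem is to compute the optimal averages (3.1). The deterministic problem is to analyse the inclusion (3.3).

Combining Corollary 2 with Theorem 5.1 removes the assumption of bounded runs. Under (C) and the hypotheses of Theorem 5.1, every run converges to $x^*$ w.p.1 if and only if $x^*$ is the only bounded solution of (3.3) on the real line.

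Three limitations should be noted.

- The necessity in Corollary 2 concerns convergence under all vanishing errors. A particular error-free algorithm may converge although the criterion fails. Example 1.3 and Theorem 4.2 show that the frozen ODE cannot be restored simply by excluding errors.
- Condition (A) excludes observation dynamics that can make the corrections explode, as in a temporarily unstable self-tuning regulator.
- No rate of convergence is obtained. The ergodic theorem has none in this generality.

## APPENDIX A.

### Proof of Theorem 3.1.

Work on the canonical sequence space, with the invertible shift $\Theta$ given by $e_n\circ\Theta=e_{n+1}$. A *window* is a set of consecutive indices whose gains sum to at most some fixed $T$. The *upper mean* of a nonnegative sequence is $\limsup n^{-1}\sum_{k\le n}s_k$.

A family $\mathcal Y$ of random variables is *closed under pasting* if $Y1_A+Y'1_{A^c}\in\mathcal Y$ for all $Y,Y'\in\mathcal Y$ and $A\in\mathcal F_0$. The conditional means of such a family are directed upwards. If the family has an integrable bound, it follows that

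$$
E\,\operatorname*{ess\,sup}_{Y\in\mathcal Y}E[Y|\mathcal F_0]=\sup_{Y\in\mathcal Y}EY.\tag{A.1}
$$

Trials can be pasted in this way. The first lemma shows that $h$ bounds the trial averages themselves, and not only their means.

**Lemma A.1.** For fixed $U$ and $p$, the supremum of $E(p\cdot\bar Q-h(U,p))^+$ over trials of length $K$ tends to zero as $K\to\infty$.

*Proof.* Let $L$ be the bound from (A) on $U$, and fix $J$. Let $w$ be the essential supremum of $E[p\cdot\bar Q|\mathcal F_0]$ over trials of length $J$. By (A.1), $Ew=V_J/J$.

Prolong a trial of length $K$ by applying the centre of $U$, and put

$$
Y_m=\frac1J\sum_{k=m+1}^{m+J}p\cdot Q_k .
$$

These $J$ steps form a shifted trial, so $E[Y_m|\mathcal F_m]\le w\circ\Theta^m$. Hence

$$
p\cdot\bar Q\le\frac1K\sum_{m=0}^{K-1}w\circ\Theta^m+\frac1K\sum_{m=0}^{K-1}\big(Y_m-E[Y_m|\mathcal F_m]\big)+Z_K,
$$

where the end terms satisfy $E|Z_K|\le2J|p|\,EL/K$.

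The first average tends to $V_J/J$ in $L^1$ by the ergodic theorem. In the second, truncate $Y_m$ at $\pm M$. The truncated and centred terms are orthogonal when their indices differ by at least $J$. The $L^1$ norm of the second average is therefore at most

$$
2M\sqrt{2J/K}+2E(|p|L-M)^+ .
$$

None of these bounds depends on the trial. Let $K$, $M$ and $J$ tend to infinity, in that order. □

**Lemma A.2.** Let $\mathcal Y$ be a family of $\mathcal F_K$-measurable variables that is closed under pasting. Suppose that $0\le Y\le\Lambda$ for an integrable $\Lambda$, and that $\sup EY<\varepsilon^2$. Then there is an $N$ such that every sequence $Y_0,Y_1,\dots$ in $\mathcal Y$ satisfies

$$
P\Big(\sum_{j<n}Y_j\circ\Theta^{jK}>2\varepsilon n\ \text{ for some }n\ge N\Big)\le2\varepsilon .
$$

*Proof.* By (A.1) we can choose $M$ so that

$$
g=\operatorname*{ess\,sup}_YE[Y|\mathcal F_0]+(\Lambda-M)^+
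$$

has mean less than $\varepsilon^2$. Then $Y_j\le g+D_j$, where $D_j=Y_j\wedge M-E[Y_j\wedge M|\mathcal F_0]$.

By the maximal ergodic inequality for $\Theta^K$, the probability that some average $n^{-1}\sum_{j<n}g\circ\Theta^{jK}$ exceeds $\varepsilon$ is at most $\varepsilon$. The variables $D_j\circ\Theta^{jK}$ are martingale differences bounded by $M$. By Azuma's inequality, the sum of the first $n$ exceeds $\varepsilon n$ with probability at most $\exp(-\varepsilon^2n/(2M^2))$. Choose $N$ so that these bounds sum to at most $\varepsilon$ over $n\ge N$. □

**Lemma A.3.**

a) Assume (G). If $|\sum_{k\le n}b_k|\le\varepsilon n$ for all $n\ge m$, then

$$
\Big|\sum_{m<k\le n}\gamma_kb_k\Big|\le\varepsilon\,(3a+\tau_n-\tau_m).
$$

b) Let finitely many indices be divided into blocks $I$. Suppose that $s_n\ge0$, $|b_n|\le\Lambda_n$ and $\sum_Ib_n\le\sum_Is_n$ for each block. Then for every $M\ge0$,

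$$
\sum\gamma_nb_n\le\sum\gamma_ns_n+\sum\gamma_n(\Lambda_n-M)^++M\sum_I|I|\big(\max_I\gamma-\min_I\gamma\big).
$$

*Proof.* For a), sum by parts. Each of the two boundary terms is at most $\varepsilon a$, and $\sum_{m<k<n}k(\gamma_k-\gamma_{k+1})\le a+\tau_n-\tau_m$.

For b), write $\gamma_n=\min_I\gamma+(\gamma_n-\min_I\gamma)$ on each block. Use the block inequality for the first part, and $b_n\le M+(\Lambda_n-M)^+$ for the second. □

The theorem is now proved in three steps.

*Step 1: The exceptional set.* Fix a rational ball $U$ and a rational $p$, and write $h=h(U,p)$. For each $i$ choose $K=K_i$ so that the supremum in Lemma A.1 is less than $4^{-i}$.

To each block $I=(jK,(j+1)K]$ after $n_0$ attach a shifted trial. It starts from $\varphi_{jK}$. It applies $u_n$ when $u_n\in U$, and the centre of $U$ otherwise. For $n\in I$ let $s_n^i$ be the excess $(p\cdot\bar Q-h)^+$ of this trial. On the earlier blocks use any trial.

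By Lemma A.2 and the Borel–Cantelli lemma, w.p.1 the upper mean of $s^i$ is at most $2^{1-i}$ for all large $i$. If all the $u_n$ of a block lie in $U$, the trial coincides with the run, and

$$
\sum_{n\in I}(p\cdot Q_n-h)\le\sum_{n\in I}s_n^i.\tag{A.2}
$$

Fix a realization on which this holds for all rational $U$ and $p$. Require also that the errors tend to zero, and that the ergodic theorem holds for $(L_R(e_n)-M)^+$ for all integers $R\ge1$, $M\ge0$. Such realizations have probability one.

*Step 2: Compactness.* Apply Lemma A.3a to $L_R(e_n)-EL_R$. If $|x_k|\le R-1$ for $m\le k<n$, then

$$
|x_n-x_m|\le(\tau_n-\tau_m)\,EL_R+o(1)\tag{A.3}
$$

as $m\to\infty$, uniformly over windows.

Suppose $X(t_j)\to y$. By (A.3) the paths $X(t_j+\cdot)$ are bounded and asymptotically equi-Lipschitz on an interval whose length depends only on a bound for $|y|$. Extract a uniformly convergent subsequence, repeat from its endpoint, and take a diagonal subsequence. The limit $z$ is either defined on $[0,\infty)$ or unbounded at a finite time.

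*Step 3: Identification.* Let $z([s,t])\subset U$, and choose $R$ with $U\subset\{|u|\le R\}$. For large $j$, all the $u_n$ of the window corresponding to $[t_j+s,t_j+t]$ lie in $U$.

Fix $i$, and apply Lemma A.3b to the complete blocks of this window, using (A.2) and $\Lambda_n=|p|L_R(e_n)+|h|$. The last term in that lemma tends to zero, since it is at most $MK_i$ times the first gain of the window. The two incomplete blocks contribute $o(1)$, because $\gamma_nL_R(e_n)\to0$. So do the errors $r_n$. By Lemma A.3a, for all large $i$,

$$
p\cdot(z(t)-z(s))-h\,(t-s)\le(3a+t-s)\big(2^{1-i}+\varepsilon_M\big),
$$

where $\varepsilon_M$ is the upper mean of $(\Lambda_n-M)^+$. Letting $i,M\to\infty$ gives (3.4). Thus $z$ is a maximal solution. □

## APPENDIX B.

### Proof of Theorem 3.2.

Take $z$ right-continuous and $R\ge\sup|z|+1$. Put $\ell=EL_R(e_0)$, so that $|\dot z|\le\ell$. Let $\varepsilon_i=2^{-i}$, $i\ge1$.

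*Step 1: Nearly optimal trials.* For each $i$ choose a finite $\varepsilon_i$-net in the range of $z$, and take the balls of radius $2\varepsilon_i$ about its points. Choose also a finite $\varepsilon_i$-net of unit vectors.

For each resulting pair $(U,p)$ and each $K$, select a trial with $E\,p\cdot\bar Q\ge h(U,p)-1/K$. Its *shortfall* is

$$
(h-p\cdot\bar Q)^+=(p\cdot\bar Q-h)^+-(p\cdot\bar Q-h).
$$

By Lemma A.1 the mean shortfall tends to zero with $K$. By (C) this remains true, uniformly, when the initial state is changed and the $u_k$ are kept.

There are finitely many pairs. We can therefore choose $K_i$ so that the supremum of the mean shortfall, over all $\mathcal F_0$-measurable choices of pair and initial state, is less than $\varepsilon_i^2$. These shortfalls form a family to which Lemma A.2 applies. Let $N(i)\ge1$ be the number it provides.

Choose integers $N_i\ge n_0$ such that $K_i$ divides both $N_i$ and $N_{i+1}$, and

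$$
N_{i+1}\ge2N_i,\qquad N_i\ge K_iN(i),\qquad(1+\ell)K_i\gamma_{N_i}<\varepsilon_i.\tag{B.1}
$$

*Step 2: The run.* Put $d_n=x_n-z(\tau_n)$ and $r_n=-d_{n-1}$. Up to time $N_1$ take $\delta_n=0$. Divide $(N_i,N_{i+1}]$ into blocks of length $K_i$.

At the start $m$ of a block, choose a ball $U$ whose centre is within $\varepsilon_i$ of $z(\tau_m)$. Choose also a vector $p$ within $\varepsilon_i$ of $-d_m/|d_m|$, or any $p$ if $d_m=0$. During the block apply the shifted values $u_k$ of the trial selected for $(U,p)$. This defines $\delta_n=u_n-x_{n-1}$. Both errors are $\mathcal F_{n-1}$-measurable, and both tend to zero if $d_n\to0$.

Let $p_n$ and $s_n$ be the vector and the shortfall of the block containing $n$. By Lemma A.2 and the Borel–Cantelli lemma, w.p.1 for all large $i$,

$$
\sum_{N_i<k\le n}s_k\le4\varepsilon_in,\qquad N_i<n\le N_{i+1}.
$$

Since $N_{i+1}\ge2N_i$, the upper mean of $s$ is zero.

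*Step 3: Tracking.* Let $v_n$ be the average of $\dot z$ over $(\tau_{n-1},\tau_n]$, and let $J_n$ be the sum of the jumps of $z$ there. Then

$$
d_n=(1-\gamma_n)d_{n-1}+\gamma_n(Q_n-v_n)-J_n.\tag{B.2}
$$

After time $N_1$ we have $|Q_n|\le L_R(e_n)$. By Lemma A.3a, the inputs to (B.2) are bounded on each unit of time. Hence $d_n$ is bounded, and the translates of its interpolation are asymptotically equi-Lipschitz. Let $d(t)$, $t\in\mathbb R$, be any limit of these translates.

In a block without a jump, $z$ stays in $U$ by (B.1). Thus $p\cdot v_n\le h(U,p)$, and

$$
\sum_Ip_n\cdot(v_n-Q_n)\le\sum_Is_n .
$$

A window meets only boundedly many blocks that are incomplete or contain a jump. Their durations tend to zero, so they contribute $o(1)$. Apply Lemma A.3b to the others. For windows after $N_{i_0}$ its last term is at most $M\sum_{i\ge i_0}\varepsilon_i$. Using Lemma A.3a and letting $M\to\infty$, we obtain

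$$
\sum\gamma_n\,p_n\cdot(v_n-Q_n)\le o(1),\tag{B.3}
$$

uniformly over late windows.

Let $d$ be differentiable at $t$ with $d(t)\ne0$, and put $p_*=-d(t)/|d(t)|$. Given $\eta>0$, take $\Delta$ small. Eventually all the $p_n$ in the windows corresponding to $[t,t+\Delta]$ lie within $\eta$ of $p_*$. Replacing $p_n$ by $p_*$ in (B.3) then costs at most $2\eta\ell\Delta+o(1)$. Insert this in (B.2), and let $\Delta$ and $\eta$ tend to zero. The result is

$$
\frac{d}{dt}|d(t)|\le-|d(t)|
$$

almost everywhere on the set where $d\neq0$. A bounded Lipschitz function on $\mathbb R$ with this property vanishes identically. Hence $d_n\to0$. □

## APPENDIX C.

### Proof of Theorem 4.2.

*Sufficiency.* Let $Q$ be mean-continuous and let $u\to x$. Then $Q(u,\cdot)\to Q(x,\cdot)$ in $\mu$-measure. If $\pi\ll\mu$, the convergence also holds in $\pi$-measure. Since $L_R$ is $\pi$-integrable w.p.1, $\hat Q$ is continuous. If the $e_n$ are independent, then $\hat Q=f$. In both cases Theorem 4.1 applies.

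*Step 1: Predictable bets.* Let $\nu$ be the joint law of the past $(e_j)_{j\le0}$ and $e_1$, and let $\nu_0$ be the product of these two marginals. Call a set *elementary* if it is a finite union of product sets involving finitely many coordinates. For such a set $B$, let $g_B$ be $1_B$ minus the $\mu$-measure of the section of $B$ at the given past. For every past, $g_B$ has $\mu$-mean zero in $e_1$.

If the condition in a) fails, then $\nu$ is not absolutely continuous with respect to $\nu_0$. Take $B$ with $\nu(B)=\bar x>0$ and $\nu_0(B)=0$. Choose elementary sets $B_j$ with $(\nu+\nu_0)(B_j\triangle B)\le j^{-2}$.

Remove from $B_j$ the pasts whose section has $\mu$-measure greater than $1/j$. These pasts have probability at most $1/j$, and the remaining set is elementary. With $g_j=g_{B_j}$,

$$
Eg_j\to\bar x,\qquad\int|g_j|\,\mu(de_1)\le2/j\ \text{ for every past.}\tag{C.1}
$$

If the condition in b) fails, then $\nu\ne\nu_0$. Some elementary $B$ has $\bar x=\nu(B)-\nu_0(B)>0$. Take $g_j=g_B$ for all $j$.

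Let $g_j$ involve the last $m_j$ past values. Choose $N_j\ge2m_j+2$ with $N_{j+1}\ge2N_j$. Take $N_j$ so large that, with probability at least $1-2^{-j}$, all ergodic averages of $g_j$ of length at least $N_j$ are within $1/j$ of $Eg_j$. Put

$$
b_n=g_j(e_{n-m_j},\dots,e_n)\quad\text{for }N_j<n\le N_{j+1},
$$

and $b_n=0$ for $n\le N_1$. By the Borel–Cantelli lemma, $n^{-1}\sum_{k\le n}b_k\to\bar x$ w.p.1.

Each $e_i$ enters only finitely many $b_n$. It therefore enters only through its cell in some finite partition $\mathcal P_i$. Cells of $\mu$-measure zero are disregarded.

*Step 2: Storing the past in the estimate.* Let $\zeta_i$ be a $\mathcal P_i$-measurable function with $\mu$-mean zero and $|\zeta_i|\le1/i$. A *word* $w$ of level $n\ge1$ is a list of cells for $e_2,\dots,e_n$. Define

$$
x(w)=\frac1n\Big(x_1+\sum_{i=2}^n\big(b_i+\zeta_i(e_i)\big)\Big),\qquad k_w(e)=b_{n+1}(w,e)+\zeta_{n+1}(e).
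$$

We can choose $x_1$ and the $\zeta_i$ so that the points $x(w)$ are distinct and different from $\bar x$. To see this, draw $x_1$ uniformly from $(0,1)$, and draw each $\zeta_i$ independently and uniformly from its finite-dimensional range. Words of different levels give different coefficients of $x_1$. Different words of one level give different linear functionals of some $\zeta_i$. Each of the countably many forbidden equalities therefore has probability zero. Fix a choice that avoids them all.

*Step 3: The correction.* Along the observed words $w_n$ we have $x(w_n)\to\bar x$ w.p.1. By Egorov's theorem there are numbers $\rho_n\to0$ such that, with probability at least $1-\eta$,

$$
|x(w_n)-\bar x|\le\rho_n\quad\text{for all }n.\tag{C.2}
$$

Retain the words of level $n$ for which $|x(w)-\bar x|\le\rho_n$. The retained points accumulate only at $\bar x$. Choose smooth functions $0\le\chi_w\le1$ with $\chi_w(x(w))=1$, whose supports are disjoint, avoid $\bar x$ and have diameters tending to zero. Put

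$$
q(x,e)=\sum_w\chi_w(x)\,k_w(e).
$$

Then $|q|\le2$, the $\mu$-mean of $q(x,\cdot)$ is zero, and $q$ is smooth away from $\bar x$. In case a), (C.1) shows that the $L^1(\mu)$ norm of $k_w$ tends to zero with the level. So $q$ is mean-continuous at $\bar x$ as well.

Finally, (4.2) reads $nx_n=(n-1)x_{n-1}+q(x_{n-1},e_n)$. On the event (C.2), induction gives $x_n=x(w_n)$, which tends to $\bar x$. □

## APPENDIX D.

### Proof of Theorem 4.3.

In Appendix A replace $h$ by $\sup_{u\in U}p\cdot f(u)$. Let $\Delta_K$ be the supremum in (4.3), with $U\subset\{|u|\le R\}$.

On a block $(jK,(j+1)K]$ where $u_n$ is constant, put $s_n=|p|\,\Delta_K\circ\Theta^{jK}$. On the other blocks put $s_n=|p|L_R(e_n)+|h|$. Then (A.2) holds whenever the applied values of the block lie in $U$.

The blocks of the second kind have density zero. By truncation of $L_R$, they contribute nothing to the upper mean of $s$. By the ergodic theorem for $\Theta^K$, this upper mean has expectation at most $|p|E\Delta_K$. By Fatou's lemma its lower limit as $K\to\infty$ is zero w.p.1. Steps 2 and 3 of Appendix A now apply unchanged. □

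### Proof of Theorem 5.1.

By (5.1), scaled trials in a fixed ball have an integrable bound. They can be pasted, and their segments are shifted scaled trials. Lemmas A.1 and A.2 therefore apply to them.

Repeat Step 1 of Appendix A. On the block starting at $m$ use the scale $\lambda_m=\max(|x_m|,1/\rho)$, and apply $\lambda_m$ times the centre of $U$ whenever $u_n/\lambda_m\notin U$. Fix a realization outside the resulting null sets.

Suppose that the run is unbounded. Choose $n_j$ with

$$
c_j=|x_{n_j}|=\max_{n\le n_j}|x_n|\to\infty,
$$

and put $y_j(t)=X(\tau_{n_j}+t)/c_j$ for $t\le0$. Then $|y_j|\le1$, and on the corresponding windows

$$
|Q_n|/c_j\le L(e_n)\big(|x_{n-1}|/c_j+o(1)\big).
$$

By Lemma A.3a a subsequence converges, locally uniformly on $(-\infty,0]$, to a Lipschitz path $y$. It satisfies $|y|\le|y(0)|=1$ and $|\dot y|\le|y|\,EL$. By Gronwall's inequality $y$ never vanishes.

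Let $t<0$ be a point of differentiability, let $U$ be a rational ball containing $y(t)/|y(t)|$, and let $\eta>0$. Take $\Delta$ small and $j$ large. On the blocks corresponding to $[t,t+\Delta]$ we then have $u_n/\lambda_m\in U$, and $\lambda_m/c_j$ is within $\eta$ of $|y(t)|$. Step 3 of Appendix A gives

$$
\limsup_j\sum\gamma_n\,p\cdot Q_n/\lambda_m\le h_\infty(U,p)\,\Delta,
$$

where $m$ is the start of the block containing $n$.

Replacing $|y(t)|/\lambda_m$ by $1/c_j$ changes the weighted sum by $O(\eta\Delta)+o(1)$. Letting $\Delta$ and $\eta$ tend to zero gives $p\cdot\dot y(t)\le|y(t)|\,h_\infty(U,p)$. Thus $\dot y\in F_\infty(y)$, which contradicts the hypothesis. □

### Proof of Theorem 6.2.

Step 1 of Appendix A does not involve the gains. It gives countably many families of nonnegative sequences: the excesses for each $(U,p)$, and the tails $(L_R(e_n)-M)^+$ for each $R$. In each family the upper means have infimum zero.

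For each $i$, add one member from each of the first $i$ families, so that the sum $\sigma^i$ has upper mean less than $4^{-i}$. Let $A_i$ be the set of $n$ such that

$$
\sigma^i_{m+1}+\dots+\sigma^i_n>2^{-i}(n-m)\quad\text{for some }m<n .
$$

Cover $A_i\cap[1,N]$ by disjoint intervals of this kind, working from the right. This shows that $\#(A_i\cap[1,N])\le2^{-i}N$ for large $N$. After deleting finitely many elements of $A_i$, the bound holds for all $N$. The complement $\mathcal T$ of $\bigcup_{i>i_0}A_i$ then has lower density at least $1-2^{-i_0}$.

The assumption on the gains gives $\gamma_k/\gamma_{k+1}\le1+C\gamma_k$, so the gains within a window are comparable. Hence, for each $i>i_0$ and all large $n\in\mathcal T$,

$$
\sum_{\tau_n-T<\tau_k\le\tau_n}\gamma_k\sigma^i_k\le C_T\,2^{-i}.\tag{D.1}
$$

Let the run be bounded. By (D.1) and $L_R\le M+(L_R-M)^+$, the paths $X(\tau_n+\cdot)$, $n\in\mathcal T$, are asymptotically equicontinuous on each interval $[-T,0]$.

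Repeat Step 3 of Appendix A with (D.1) in place of Lemma A.3a, handling the incomplete blocks by the same truncation. Every limit path satisfies (3.4), and so is a bounded solution on $(-\infty,0]$. By the first paragraph of the proof of Corollary 1, it equals $x^*$.

Thus $x_n\to x^*$ along $\mathcal T$. Since $i_0$ is arbitrary and the run is bounded, the theorem follows. □
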